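# The price of counting both objects and worlds in one-variable first-order modal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hampson showed that the one-variable fragment of first-order $\mathbf K$ with counting quantifiers is decidable in NExpTime over constant, expanding and decreasing domains. We determine how much of this survives when the modal operators may count too. Over constant domains, and over decreasing domains with the product semantics, satisfiability becomes N2ExpTime-complete. The lower bound uses only the subscripts 0 and 1, and modal depth three (six over decreasing domains). The upper bound allows binary subscripts. In both settings, finitely satisfiable formulas of polynomial size can require triply exponential domains. Over expanding domains the complexity does not change: it is PSpace-complete for unary quantifier subscripts and NExpTime-complete for binary ones.

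## 1 Introduction

In the best-known decidable fragments of first-order logic, counting costs nothing. The two-variable fragment stays in NExpTime when counting quantifiers are added [17]. The modal logic $\mathbf K$ stays in PSpace when its diamond is replaced by *graded modalities*, which count successors [5, 19].

First-order modal logics are less robust. Counting makes even their one-variable fragments undecidable over linear frames [10], or with a universal modality [9]. Over arbitrary frames, however, Hampson [7] proved that the one-variable fragment with counting quantifiers has the exponential finite model property over constant domains. It is therefore NExpTime-complete, like its counting-free part [14]. He obtained the same upper bound over expanding and decreasing domains, and a PSpace bound over expanding domains with unary subscripts. Artale, Hampson, Kontchakov, Mazzullo and Wolter [1] have since extended the NExpTime bound, over constant and expanding domains, to the monodic two-variable fragment with counting.

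These results count objects only. Here we also count worlds, reading $\Diamond_{\le c}\varphi$ as "$\varphi$ holds in at most $c$ successors". For example:

- *"At most one suspect is guilty in more than one scenario"*: $\exists_{\le1}x\,(\mathsf{Suspect}(x)\wedge\neg\Diamond_{\le1}\mathsf{Guilty}(x))$.
- *"Every ticket wins in exactly one outcome"*: $\forall x\,(\mathsf{Ticket}(x)\to\Diamond\mathsf{Wins}(x)\wedge\Diamond_{\le1}\mathsf{Wins}(x))$.

We show that either kind of counting alone stays within NExpTime, while the two together cost exactly one more exponential over constant and decreasing domains. Since NExpTime $\ne$ N2ExpTime, the increase is unconditional. Table 1 lists the results.

| What is counted | Constant domains | Expanding domains | Decreasing domains (product semantics) |
|---|---|---|---|
| Objects only [7] | NExpTime | PSpace (unary), NExpTime (binary) | in NExpTime |
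| Worlds only | NExpTime (Thm 6.2) | PSpace (Thm 6.1) | in NExpTime (Thm 6.2) |
| Both, subscripts $\le1$ or unary | **N2ExpTime** (Thms 3.1, 5.1) | PSpace (Thm 6.1) | **N2ExpTime** (Thms 4.1, 5.1) |
| Both, binary subscripts | **N2ExpTime** (Thms 3.1, 5.1) | NExpTime (Thm 6.1) | **N2ExpTime** (Thms 4.1, 5.1) |

*Table 1: Complexity of satisfiability. Entries without "in" are completeness results.*

Over constant domains the two kinds of counting together define multiplication. Over decreasing domains objects may disappear, and the same formula gives only $x\le yz$. Hampson simulates constant domains by fixing the size of every domain with a binary subscript [7, Theorem 4.3]. We follow that plan, but must fix a triply exponential size using the subscripts 0 and 1. Sylvester's unit fractions [18] make this possible, because they turn upper bounds on products into a lower bound on a cardinality.

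For the combined language we know of no earlier decidability result, and of no lower bound beyond those inherited from [7, 14]. The closest work is by Kontchakov, Shkatov and Wolter [12]. They encode Diophantine equations, using the logic of 'elsewhere', to show that fusions of decidable one-variable logics with counting can be undecidable. Our coding of polynomial equations, and Corollary 3.4, are in the same spirit. Our sum construct is a version with parameters of the star operator of Piskac and Kuncak [16], and inequalities $x\le yz$ are the prequadratic constraints of [6]. The upper bound uses quasistates with multiplicities, as in [1, 7], and profiles resembling the star-types of [17].

### 1.1 Outline of paper

Section 2 fixes the language and its semantics. Sections 3 and 4 prove the lower bounds over constant and decreasing domains, and Section 5 proves the matching upper bound. Section 6 treats the cases that remain within NExpTime. Section 7 transfers the lower bound to a product logic with no graded operators, and Section 8 lists some open questions.

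## 2 Preliminaries

### 2.1 Counting quantifiers and graded modalities

The language $\mathcal G$ has one variable $x$, unary predicate symbols, and the grammar
$$\varphi::=P(x)\mid\neg\varphi\mid(\varphi_1\wedge\varphi_2)\mid\Diamond_{\le c}\,\varphi\mid\exists_{\le c}x\,\varphi\qquad(c\in\mathbb N).$$
Subscripts are binary unless stated otherwise. We write $\mathcal G_1$ for the fragment in which all subscripts are 0 or 1.

Put $\Diamond\varphi:=\neg\Diamond_{\le0}\varphi$ and $\Box\varphi:=\Diamond_{\le0}\neg\varphi$, and define $\exists x$, $\forall x$ and $\exists_{=1}x$ in the usual way. The one-variable language of [7] is the part of $\mathcal G$ in which every *modal* subscript is 0.

We write $\mathsf{sub}(\varphi)$ for the set of subformulas of $\varphi$ and $\mathsf{md}(\varphi)$ for its modal depth. A *sentence* is a Boolean combination of formulas that begin with a quantifier.

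### 2.2 Semantics

A model consists of a frame $(W,R)$, a non-empty domain $\mathfrak d(w)$ for each $w\in W$, and sets $P^w\subseteq\mathfrak d(w)$. It is *constant* if all its domains coincide. It is *expanding* if $wRv$ implies $\mathfrak d(w)\subseteq\mathfrak d(v)$, and *decreasing* if $wRv$ implies $\mathfrak d(w)\supseteq\mathfrak d(v)$.

Formulas are evaluated at pairs $(w,a)$ with $a\in\mathfrak d(w)$. The atomic and Boolean clauses are standard, and
$$w\models^a\exists_{\le c}x\,\varphi\iff|\{b\in\mathfrak d(w):w\models^b\varphi\}|\le c,$$
$$w\models^a\Diamond_{\le c}\,\varphi\iff|\{v:wRv,\ a\in\mathfrak d(v),\ v\models^a\varphi\}|\le c.$$
The proviso $a\in\mathfrak d(v)$ is vacuous over constant and expanding domains. Over decreasing domains it gives the *product semantics*, that of the decreasing product models in [7, Section 7]. We use it throughout.

The truth of a sentence does not depend on $a$. Unravelling preserves truth, so frames may be taken to be trees of depth at most $\mathsf{md}(\varphi)$. By the standard translation and the Löwenheim–Skolem theorem, models may be taken to be countable.

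## 3 A lower bound over constant domains

**Theorem 3.1.** *Satisfiability over constant domains is N2ExpTime-hard for sentences of $\mathcal G_1$ of modal depth at most 3.*

We first translate a small language for cardinal arithmetic into $\mathcal G_1$. For later use, we also record what the translation means over decreasing domains.

**Definition 3.2 (Sum formulas).** *Sum formulas* have variables ranging over cardinals. They are built from the atoms $X=0$ and $X=1$ by $\wedge$, $\vee$, $\exists X$ and the following two constructs.

- **(sum)** $(\bar X=\sum\bar Y:\theta)$ binds the distinct variables $\bar Y$. It says that $\bar X$ is the coordinatewise sum of a family of tuples, each satisfying $\theta$ as a value of $\bar Y$. The family may be empty or infinite. The other free variables of $\theta$ are the *parameters*.
- **(iteration)** $\mathsf{It}_n[\theta](\bar X,\bar Y)$, where $n\ge1$ is unary and $\theta=\theta(\bar U,\bar V)$ has no other free variables. It says that there are tuples $\bar X=\bar c_0,\bar c_1,\dots,\bar c_{2^n}=\bar Y$ with $\theta(\bar c_i,\bar c_{i+1})$ for all $i<2^n$.

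This is the *exact* reading. The *lossy* reading differs in one respect: in every sum, each member of the family may use its own values of the parameters, provided they do not exceed the given ones.

Addition and multiplication are defined by
$$X=Y+Z\ :\equiv\ \Big((X,Y,Z)=\textstyle\sum(X',Y',Z'):\ X'=1\wedge\big((Y'=1\wedge Z'=0)\vee(Y'=0\wedge Z'=1)\big)\Big),$$
$$X=Y\cdot Z\ :\equiv\ \Big((X,Y)=\textstyle\sum(X',Y'):\ Y'=1\wedge X'=Z\Big).$$
Here $X=Y$ abbreviates $\exists O\,(O=0\wedge X=Y+O)$, and $X\le Y$ abbreviates $\exists Z\,(Y=X+Z)$.

Addition involves no parameters, so $+$, $=$ and $\le$ mean the same in both readings. Multiplication has the parameter $Z$, and *its lossy reading implies $X\le YZ$*. We use constants and compound terms freely, naming their values by existentially quantified variables.

**The translation.** Rename bound variables apart, and regard every variable as a predicate symbol. A *label* is a sentence $l=\exists x\,P(x)$ with $P$ fresh. An *$l$-successor* is a successor at which $l$ holds. Put $[l]\psi:=\Box(l\to\psi)$ and
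$$\mathsf{rigid}_l(Z):=\forall x\,\big((Z(x)\to[l]Z(x))\wedge(\neg Z(x)\to[l]\neg Z(x))\big),$$
$$\mathsf{split}_l(\chi,Y):=\forall x\,\big((\chi\leftrightarrow\Diamond(l\wedge Y(x)))\wedge\Diamond_{\le1}(l\wedge Y(x))\big).$$
At a world $w$ of a decreasing model, and so in particular of a constant one:

- $\mathsf{rigid}_l(Z)$ says that $Z^v=Z^w\cap\mathfrak d(v)$ for every $l$-successor $v$.
- $\mathsf{split}_l(\chi,Y)$ says that the extension of $\chi$ at $w$ is the disjoint union of the sets $Y^v$ over the $l$-successors $v$.
- For a sentence $\psi$, $\forall x\,[l]\psi$ says that $\psi$ holds at every $l$-successor $v$. This uses $\emptyset\ne\mathfrak d(v)\subseteq\mathfrak d(w)$.

We define a sentence $\theta^*\in\mathcal G_1$ for each sum formula $\theta$. The translation commutes with $\wedge$ and $\vee$, and
$$(X=0)^*=\neg\exists x\,X(x),\qquad(X=1)^*=\exists_{=1}x\,X(x),\qquad(\exists X\,\theta)^*=\theta^*.$$
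A sum $(\bar X=\sum\bar Y:\theta)$ with parameters $\bar Z$ is translated, with a fresh label $l$, as
$$\bigwedge_h\mathsf{split}_l(X_h(x),Y_h)\ \wedge\ \bigwedge_h\mathsf{rigid}_l(Z_h)\ \wedge\ \forall x\,[l]\theta^*.$$

For $\mathsf{It}_n[\theta](\bar X,\bar Y)$, let $T=2^n$ and let the tuples have coordinates $1,\dots,k$. Take a fresh label $l$ and fresh predicates $A_i$, $B_i$, $C_h$, $X'_h$, $Y'_h$, $U_0$, $V_0$.

Let $\mathsf{adr}$ be the number with binary digits $A_0(x),\dots,A_n(x)$, called the *address* of an object. Let $\mathsf{idx}$ be the number with digits $\exists xB_0(x),\dots,\exists xB_{n-1}(x)$, called the *index* of a world. The comparisons below are Boolean formulas of size polynomial in $n$. The translation is the conjunction of:

- **(it1)** $\mathsf{rigid}_l(A_i)$ for $i\le n$, and $\exists_{=1}x\,(C_0(x)\wedge\mathsf{adr}=0)$.
- **(it2)** $\mathsf{split}_l(C_h(x)\wedge\mathsf{adr}<T,\ U_h)$ and $\mathsf{split}_l(C_h(x)\wedge\mathsf{adr}>0,\ V_h)$, for $0\le h\le k$.
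- **(it3)** $\forall x\,[l]\big((U_h(x)\to\mathsf{adr}=\mathsf{idx})\wedge(V_h(x)\to\mathsf{adr}=\mathsf{idx}+1)\big)$, for $0\le h\le k$.
- **(it4)** $\forall x\,[l]\,(U_0=1\wedge V_0=1\wedge\theta)^*$.
- **(it5)** For $1\le h\le k$, the sentences $\forall x\,(X_h'(x)\leftrightarrow C_h(x)\wedge\mathsf{adr}=0)$, $\forall x\,(Y_h'(x)\leftrightarrow C_h(x)\wedge\mathsf{adr}=T)$ and $(X'_h=X_h\wedge Y'_h=Y_h)^*$.

The translation takes polynomial time. Each sum or iteration adds one to the modal depth, so polynomial equations have depth at most 2.

Say that $\theta$ *holds within* $b\in\mathbb N$ if it holds in the exact reading, with all families finite and all values of free and bound variables at most $b$.

**Lemma 3.3.** *Let $\theta(\bar X)$ be a sum formula whose iterations have subscripts at most $n$.*

*(i) If $\theta^*$ holds at a world $w$ of a decreasing model, then the cardinals $|X_h^w|$ satisfy $\theta$ in the lossy reading. If the model is constant, they satisfy it in the exact reading.*

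*(ii) Let $b\ge1$, let $D$ be finite with $|D|\ge(2^n+1)b$, and let $\bar D$ be subsets of $D$ of whose sizes $\theta$ holds within $b$. Then there is a finite tree model with constant domain $D$ whose root interprets $\bar X$ by $\bar D$, satisfies $\theta^*$, and satisfies no label.*

*Proof.* We use induction on $\theta$. Iteration-free formulas are treated first, so that the lemma is available for the equalities in (it5).

(i) The cases of atoms, $\wedge$, $\vee$ and $\exists$ are immediate. For a sum, use the family of tuples $(|Y_h^v|)_h$ indexed by the $l$-successors $v$. It has the required sum by $\mathsf{split}_l$. By $\mathsf{rigid}_l$, the parameters at $v$ are no larger than at $w$, and they are equal in a constant model.

For an iteration, let $c_{i,h}$ be the number of objects in $C_h^w$ with address $i$. Let $W_i$ be the set of $l$-successors with index $i$. For $i<T$, (it1)–(it3) give
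$$c_{i,h}=\sum_{v\in W_i}|U_h^v|,\qquad c_{i+1,h}=\sum_{v\in W_i}|V_h^v|.$$
For $h=0$, (it4) turns this into $c_{i,0}=|W_i|=c_{i+1,0}$. Since $c_{0,0}=1$, each $W_i$ has exactly one member. The induction hypothesis at that world gives $\theta(\bar c_i,\bar c_{i+1})$, where $\bar c_i=(c_{i,1},\dots,c_{i,k})$. The endpoints are correct by (it5).

(ii) Symbols not mentioned below are interpreted as empty. Atoms need only one world. For $\vee$ and $\exists$, choose a true disjunct or a subset of the witnessing size.

For $\wedge$, identify the roots of the two trees. Every outermost modality of a conjunct is restricted to one of its own labels, so it ignores the other tree.

For a sum, cut each set $D_h$ into pieces with the sizes prescribed by the family. For each member of the family create an $l$-successor. It interprets $\bar Y$ by the corresponding pieces and the parameters as at the root. Apply the induction hypothesis there.

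For an iteration, take $T+1$ disjoint blocks of $b$ objects and give the $i$th block address $i$. Put $c_{i,h}$ of its objects into $C_h$, where $c_{i,0}=1$. For each $i<T$, create one $l$-successor with index $i$ and the same addresses. There, $U_h$ and $V_h$ are the parts of $C_h$ in blocks $i$ and $i+1$. Apply the induction hypothesis at these successors, and attach the trees for the equalities in (it5) at the root. ∎

*Proof of Theorem 3.1.* We use the doubly exponential square tiling problem, which is N2ExpTime-complete by the standard simulation of Turing machines (see [2, 4]). An instance consists of a finite set $\mathcal T$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq\mathcal T^2$, a tile $t_0$, and a unary $n\ge1$. The question is whether the square of side $2^{2^n}$ can be tiled with $t_0$ at the origin, horizontal neighbours in $\mathit{Hor}$ and vertical neighbours in $\mathit{Ver}$.

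Let $\mathsf{dbl}(\bar U,\bar V)$ be $V_1=U_1+U_1\wedge V_2=U_2\cdot U_2$. In the exact reading, the formula
$$\mathsf{It}_n[\mathsf{dbl}]\big((1,2),(L,H)\big)\ \wedge\ \mathsf{It}_n[\mathsf{dbl}]\big((L,H),(M,P)\big)\ \wedge\ H=H^-+1\ \wedge\ P=P^-+1\tag{1}$$
has a unique solution. In it, $L=2^{2^n}$, $H=2^L$, $M=L^2$ and $P=2^M$.

We number the cell $(i,j)$ by $p=i+Lj$ and represent it by $2^p$. The binary digits of a variable $X_t$ record which cells carry the tile $t$. For $\epsilon\in\{0,1\}$ put
$$\mathsf{bit}_\epsilon(X,Y):=\exists Q\,\exists F\,(X=2QY+\epsilon Y+F\ \wedge\ F+1\le Y),$$
$$\mathsf{at}_t(Y):=\mathsf{bit}_1(X_t,Y)\wedge\bigwedge_{t'\ne t}\mathsf{bit}_0(X_{t'},Y).$$
For finite $X$, the formula $\mathsf{bit}_\epsilon(X,2^p)$ says that digit $p$ of $X$ is $\epsilon$. Let $\mathsf{cell}(Y)$ be the conjunction of
$$\exists Q\,(P=QY)\ \wedge\ \bigvee_t\mathsf{at}_t(Y),\tag{2}$$
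$$\exists Q\,(2Y=QH^-+1)\ \vee\bigvee_{(t,t')\in\mathit{Hor}}\big(\mathsf{at}_t(Y)\wedge\mathsf{at}_{t'}(2Y)\big),\tag{3}$$
$$P\le HY\ \vee\bigvee_{(t,t')\in\mathit{Ver}}\big(\mathsf{at}_t(Y)\wedge\mathsf{at}_{t'}(HY)\big).\tag{4}$$
Suppose that $Y=2^p$ with $p<M$. The first disjunct of (3) says that $2^L-1$ divides $2^{p+1}-1$. This holds exactly when $L$ divides $p+1$, that is, in the last column. The first disjunct of (4) holds exactly in the last row.

Let $\mathsf{tile}$ be the conjunction of (1), $\mathsf{at}_{t_0}(1)$, the inequalities $X_t\le P$ for $t\in\mathcal T$, and
$$\Big((P^-,M)=\textstyle\sum(Y,O):\ O=1\wedge\mathsf{cell}(Y)\Big).\tag{5}$$
The sentence $\alpha:=\mathsf{tile}^*$ has polynomial size and modal depth 3.

Suppose that $\alpha$ has a constant model. By Lemma 3.3(i), $\mathsf{tile}$ holds in the exact reading, and each $X_t$ is finite. By (2) and (5), the number $2^M-1$ is a sum of exactly $M$ powers of two, each satisfying $\mathsf{cell}$.

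Merging two equal summands shortens such a sum. Repeated merging ends in the binary expansion of $2^M-1$, which already has $M$ summands. So no two summands are equal, and they are $2^0,\dots,2^{M-1}$. Give cell $p$ the unique tile $t$ with $\mathsf{at}_t(2^p)$. By (3) and (4) this is a tiling.

Conversely, given a tiling, let $X_t$ be the sum of $2^p$ over the cells $p$ carrying $t$. Then $\mathsf{tile}$ holds within $P^3$. Since $2^n+1\le P$, Lemma 3.3(ii) shows that
$$\alpha\text{ holds at the root of a finite tree model on every finite constant domain of size at least }P^4.\tag{6}$$
This completes the reduction. ∎

The sentence $(X=X+1)^*$ has constant models, but no finite ones. Restricting attention to finite models makes the problem harder still.

**Corollary 3.4.** *Satisfiability in finite constant domain models is undecidable for sentences of $\mathcal G_1$ of modal depth at most 2.*

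*Proof.* Let $f,g$ be polynomials with coefficients in $\mathbb N$. By Lemma 3.3, $(f=g)^*$ has a finite constant model if and only if $f=g$ is solvable in $\mathbb N$. This is undecidable [15]. ∎

## 4 A lower bound over decreasing domains

**Theorem 4.1.** *Satisfiability over decreasing domains, with the product semantics, is N2ExpTime-hard for sentences of $\mathcal G_1$ of modal depth at most 6.*

In the lossy reading, repeated squaring bounds a number from above only. To bound it from below as well, we use the sequence
$$s_0=1,\qquad s_{i+1}=s_i(s_i+1).$$
The numbers $s_i+1$ form Sylvester's sequence $2,3,7,43,\dots$ [18]. We have $s_i\ge2^{2^{i-1}}$ for $i\ge1$. Since $1/(s_i+1)=1/s_i-1/s_{i+1}$, we also have
$$\sum_{i<T}\frac1{s_i+1}=1-\frac1{s_T}.\tag{7}$$

**Lemma 4.2.** *For $n\ge1$ and $T=2^n$, one can construct in time polynomial in $n$ a sentence $\sigma_n(E)\in\mathcal G_1$ of modal depth 3 with the following properties.*

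*(i) If $\sigma_n(E)$ holds at a world $w$ of a decreasing model, then $|E^w|=s_T$.*

*(ii) If $D$ is finite with $|D|\ge(T+1)s_T$, and $E$ is interpreted by any $s_T$ of its elements, then $\sigma_n(E)$ has a model as in Lemma 3.3(ii).*

*Proof.* Let $\mathsf{step}\big((Z,F,S),(Z',F',S')\big)$ be
$$Z'=Z\ \wedge\ \exists S^+\,\exists X\,\big(S^+=S+1\ \wedge\ S'=S\cdot S^+\ \wedge\ Z=X\cdot S^+\ \wedge\ F=F'+X\big).$$
Let $\sigma_n(E)$ be the translation of
$$\mathsf{It}_n[\mathsf{step}]\big((E,E,1),(E,1,E)\big).$$

(i) Put $z=|E^w|$. By Lemma 3.3(i) there are cardinals $F_i,S_i,X_i$ with $F_0=S_T=z$ and $S_0=F_T=1$ such that, for $i<T$,
$$S_{i+1}\le S_i(S_i+1),\qquad z\le X_i(S_i+1),\qquad F_i=F_{i+1}+X_i.$$
The first inequality gives $S_i\le s_i$ by induction. In particular $z\le s_T$, so all these cardinals are finite. The second inequality now gives $X_i\ge z/(s_i+1)$. By (7),
$$z=1+\sum_{i<T}X_i\ \ge\ 1+z\Big(1-\frac1{s_T}\Big).$$
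Hence $z\ge s_T$.

(ii) Take $S_i=s_i$, $F_i=s_T/s_i$ and $X_i=s_T/(s_i+1)$. These are integers, because $s_i(s_i+1)$ divides $s_T$ for $i<T$. They show that the iteration holds within $s_T$, so Lemma 3.3(ii) applies. ∎

*Proof of Theorem 4.1.* Take a tiling instance, with $\alpha$, $n$ and $P$ as in the proof of Theorem 3.1. Put $T=2^n$ and $N=s_{4T}$. Since $T\ge2$,
$$N\ \ge\ 2^{2^{4T-1}}\ \ge\ 2^{2^{2T+2}}=P^4.$$
Choose a fresh predicate $E$ and a fresh label $l$. Obtain $\alpha'$ from $\alpha$ by recursively replacing $\exists_{\le c}x\,\psi$ with $\exists_{\le c}x\,(E(x)\wedge\psi)$, and $\Diamond_{\le c}\psi$ with $\Diamond_{\le c}(l\wedge\psi)$. Using fresh auxiliary symbols in $\sigma_{n+2}$, put
$$\beta:=\alpha'\wedge\bigwedge_{i=0}^3(\forall x\,[l])^i\big(\sigma_{n+2}(E)\wedge\mathsf{rigid}_l(E)\big).$$
This sentence of $\mathcal G_1$ has polynomial size and modal depth 6.

Suppose that $\beta$ holds at the root of a decreasing tree model. Let $W'$ consist of the worlds reached from the root by at most three steps to $l$-successors. By Lemma 4.2(i), $|E^w|=N$ for every $w\in W'$. By $\mathsf{rigid}_l(E)$, these finite sets can only shrink along the edges of $W'$, so they all coincide.

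Restrict the model to $W'$ and to this common set. The result is a constant model. Each of its objects exists in all of its worlds, so an induction on subformulas shows that it satisfies $\alpha$. Hence a tiling exists.

Conversely, suppose that a tiling exists. By (6), $\alpha$ has a finite tree model with a constant domain of exactly $N$ objects. At each world, interpret $E$ by these objects and make $l$ true. Then enlarge the domain to $(4T+1)N$ objects.

At each old world attach a tree given by Lemma 4.2(ii), identifying its root with that world, and make $l$ false at the new worlds. The labels of $\sigma_{n+2}$ are false at the old worlds, so the parts do not interfere. We obtain a finite model of $\beta$ which is constant, and hence decreasing. ∎

Lemma 4.2 also shows that the exponential model bound of [7, Theorem 3.2] fails for $\mathcal G_1$ even among finitely satisfiable formulas.

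**Corollary 4.3.** *The sentence $\sigma_n(E)$ has size polynomial in $n$ and has a finite constant model. Each of its constant or decreasing models has at least $2^{2^{2^n-1}}$ objects.*

## 5 A matching upper bound

**Theorem 5.1.** *Satisfiability for $\mathcal G$, with binary subscripts, is in N2ExpTime over constant domains, and over decreasing domains with the product semantics.*

It suffices to treat constant domains. As in [7, Proposition 4.1], take a fresh predicate $E$. Obtain $\varphi^E$ by conjoining $E(x)$ to the argument of every quantifier and every modality. Then $\varphi$ has a decreasing model if and only if
$$E(x)\wedge\varphi^E\wedge\bigwedge_{i\le\mathsf{md}(\varphi)}\Box^i\big(\exists x\,E(x)\wedge\forall x\,(\Diamond E(x)\to E(x))\big)\tag{8}$$
has a constant one, with $E^w$ playing the part of $\mathfrak d(w)$.

The proof has two stages. We first show that cardinalities above a triply exponential threshold can be made infinite. We then describe the remaining finite data with doubly exponentially many bits.

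Fix $\varphi$. Let $n=|\mathsf{sub}(\varphi)|$ and $m=\mathsf{md}(\varphi)$, and let $C$ be the largest subscript in $\varphi$ (0 if there is none). Put
$$K=n(C+1),\qquad d=2^{2n+1}+K,\qquad\mathbb N_\omega=\mathbb N\cup\{\omega\}.$$
Let $\mathsf{sub}_k$ be the set of subformulas of modal depth at most $k$.

**Definition 5.2 (Types and quasistates).** A *$k$-type* is a subset of $\mathsf{sub}_k$ that respects $\neg$ and $\wedge$. A *$k$-quasistate* is a non-zero function $u$ from $k$-types to $\mathbb N_\omega$ such that, whenever $u(t)>0$ and $\exists_{\le c}x\,\psi\in\mathsf{sub}_k$,
$$\exists_{\le c}x\,\psi\in t\iff\sum_{t'\ni\psi}u(t')\le c.$$
It is *realisable* if some world of a countable constant model has exactly $u(t)$ objects of each $k$-type $t$.

Every 0-quasistate is realisable. The formula $\varphi$ is satisfiable if and only if some realisable $m$-quasistate is non-zero on a type containing $\varphi$.

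**Definition 5.3 (Colours, profiles and tables).** Fix $k<m$ and a $(k+1)$-type $t$.

A *colour over $t$* is a triple $(t,s,\epsilon)$, where $s$ is a $k$-type and $\epsilon\in\{0,1\}$. It is *marked* if $\epsilon=1$. We allow $\epsilon=0$ only if there is no $\Diamond_{\le c}\psi\in t$ with $\psi\in s$.

A *profile for $t$* is a multiset of at most $K$ marked colours over $t$ such that, for each $\Diamond_{\le c}\psi\in\mathsf{sub}_{k+1}$, we have $\Diamond_{\le c}\psi\in t$ if and only if at most $c$ of its members $(t,s,1)$ have $\psi\in s$.

A *table* for a $(k+1)$-quasistate $u$ is a countable array of colours, possibly with no columns, such that:

- **(tb1)** Each row has a type, and there are $u(t)$ rows of type $t$.
- **(tb2)** The entries of a row of type $t$ are colours over $t$, and its marked entries form a profile for $t$.

There are at most $d$ types and at most $d$ colours. We write $v_j(e)$ for the number of entries $e$ in column $j$. For any $\mathbb N_\omega$-valued vector $v$ indexed by colours, put
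$$v^\uparrow(t)=\sum_{s,\epsilon}v(t,s,\epsilon),\qquad v^\downarrow(s)=\sum_{t,\epsilon}v(t,s,\epsilon).$$

**Lemma 5.4.** *A $(k+1)$-quasistate is realisable if and only if it has a table in which every $v_j^\downarrow$ is realisable.*

*Proof.* Given a world, take its objects as rows and its successors as columns. Each entry records the types of the object at the world and at the successor. For each object and each $\Diamond_{\le c}\psi\in\mathsf{sub}_{k+1}$, mark $c+1$ successors at which the object satisfies $\psi$, or all of them if there are fewer. This gives a table.

Conversely, for each column $j$ take a tree model whose root realises $v_j^\downarrow$. Identify its domain with the set of rows, so that each row receives the $k$-type in its entry. Join these trees under a new root, with predicates read off from the types of the rows.

By induction on subformulas, each row has its stated type at the root. The quantifier case is Definition 5.2. The modal case follows from (tb2) and the restriction on unmarked colours. ∎

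A chart is a finite substitute for a table. Some of its rows, and all the vectors in a set $G$, stand for infinitely many copies.

**Definition 5.5 (Charts).** A *chart* for $u$ consists of a finite array of colours and a set $G$ of at most $d$ vectors over $\mathbb N_\omega$, indexed by colours. Each row has a type, over which all its entries lie. It also has a *weight* in $\{1,\omega\}$ and a multiset of marked colours called its *debt*. We require:

- **(ch1)** The rows of type $t$ have total weight $u(t)$.
- **(ch2)** The marked entries of a row, together with its debt, form a profile for its type.
- **(ch3)** Each $v\in G$ has $v^\uparrow=u$. If $u(t)=\omega$, then $v(e)=\omega$ for some unmarked $e$ over $t$.
- **(ch4)** Every colour in a debt is non-zero in some $v\in G$. Every marked colour that is non-zero in some $v\in G$ belongs to the debt of a row of weight $\omega$.

In a chart, $v_j(e)$ denotes the total weight of the rows with entry $e$ in column $j$. The *demands* of the chart are the vectors $v_j^\downarrow$ for its columns $j$, and $v^\downarrow$ for $v\in G$.

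**Lemma 5.6.** *If a $(k+1)$-quasistate $u$ has a chart whose demands are realisable, then $u$ is realisable.*

*Proof.* Replace each row of weight $\omega$ by $\omega$ copies. For each $v\in G$, add $\omega$ blank columns *of kind $v$*. Consider the following tasks.

1. For each row and each member $e$ of its debt, one task of entering $e$ in that row.
2. For each new column of kind $v$ and each marked $e$, $v(e)$ tasks of entering $e$ in that column.
3. For each new column and each $t$ with $u(t)=\omega$, infinitely many tasks of reserving a cell of that column in a row of type $t$.

List the tasks in a sequence of length at most $\omega$. At each step take the first open task, and pair its row or column with a partner that has taken part in no earlier step.

For a task (1), the partner is a new column whose kind has $v(e)>0$. For a task (2), it is a row with $e$ in its debt. In both cases enter $e$ in the common cell, which also closes one task of the partner. For a task (3), the partner is a row of type $t$, and the common cell is left blank.

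By (ch1) and (ch4) there are infinitely many candidates, so a partner always exists. No cell is visited twice, since each step involves a previously unused row or column.

In the limit, each row has received exactly its debt, and each new column has the marked entries that its kind $v$ prescribes. The number of its blank cells in rows of type $t$ equals the sum of $v(e)$ over the unmarked $e$ over $t$. For finite $u(t)$ this follows by subtraction. Otherwise both numbers are $\omega$, by the tasks (3) and by (ch3).

Fill the blank cells accordingly. The result is a table for $u$, and Lemma 5.4 applies. ∎

For a vector $v$, let $v^{[M]}$ be the result of replacing every value greater than $M$ by $\omega$. We apply this operation only across wide gaps, which the pigeonhole principle supplies:

**(gap)** Given at most $r$ elements of $\mathbb N_\omega$ and integers $M,g\ge2$, there is $M'=M^{g^i}$ with $0\le i\le r$ such that none of the elements lies in $(M',(M')^g]$.

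Put $r=3d^3$, $g_0=2$ and $g_{k+1}=4(2g_k)^{r+d+1}$. As $d\ge8$, induction gives $g_k\le2^{d^{4k}}$.

Call $(u,M)$ *$k$-good* if $u$ is a realisable $k$-quasistate, $M\ge d^4$ is an integer, and $u$ has no value in $(M,M^{g_k}]$. In that case $u^{[M]}$ is again a quasistate, since $M>C$.

**Lemma 5.7.** *Let $(u,M)$ be $(k+1)$-good. Then $u^{[M]}$ has a chart such that:*

*(i) its numbers of rows and columns, and all finite values in $G$, are at most $M^{g_{k+1}}$;*

*(ii) each demand has the form $y^{[M']}$, where $(y,M')$ is $k$-good and $(M')^{g_k}\le M^{g_{k+1}}$.*

*Proof.* Put $g=2g_k\ge4$ and $\Theta=M^{2g^{r+d+1}}$, so that $M^{g_{k+1}}=\Theta^2$. Each type is either *small*, with $u(t)\le M$, or *large*, with $u(t)>\Theta^2$. Take a table for $u$ as in Lemma 5.4.

**Step 1: special columns.** For a large type $t$, at most $K$ columns have $\Theta$ or fewer unmarked entries over $t$. Indeed, if there were $K+1$ such columns, then $u(t)>(K+1)\Theta$ would give a row marked in all of them. Call these columns *special*.

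For each marked colour $e$, also call special $K+1$ columns with the greatest values of $\min(v_j(e),\Theta)$, or all columns if there are fewer. There are at most $2d^2$ special columns. The others are *ordinary*.

**Step 2: thresholds.** Let $\tau(e)$ be the total number of entries $e$ in ordinary columns, and let $\nu(e)$ be the number of ordinary columns containing $e$. Together with the values $v_j(e)$ for special $j$, these are at most $r$ numbers. By (gap), there is $N$ with $M^2\le N\le M^{2g^r}$ such that none of them lies in $(N,N^g]$.

Put $M_j=N$ for special $j$. For ordinary $j$, obtain $M_j$ by applying (gap), starting from $N$, to the values of $v_j$. For every column $j$ we then have
$$N\le M_j,\qquad M_j^g\le\Theta,\qquad v_j\text{ has no value in }(M_j,M_j^g].$$
Call $e$ *abundant in $j$* if $v_j(e)>M_j$.

No colour over a small type is abundant. Now let $t$ be large. Since $dM_j\le\Theta$, every column has an abundant colour over $t$. By Step 1, every ordinary column has an abundant *unmarked* colour over $t$. It follows that, for ordinary $j$, the vector $v_j^{[M_j]}$ satisfies (ch3) for $u^{[M]}$.

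Each value of $v_j^\downarrow$ is a sum of at most $d$ values of $v_j$. It is at most $M_j^2$ if none of the corresponding colours is abundant, and greater than $M_j^{2g_k}$ otherwise. Hence
$$(v_j^\downarrow,M_j^2)\text{ is $k$-good},\qquad\big(v_j^{[M_j]}\big)^\downarrow=(v_j^\downarrow)^{[M_j^2]}.\tag{9}$$

**Step 3: the columns of the chart.** Call a marked colour $e$ *common* if $\tau(e)>N$, and *widespread* if $\nu(e)>N$. By the choice of $N$, the number in question then exceeds $N^2$. Widespread colours are common. Moreover:

$(\ast)$ *A common colour that is not widespread is abundant in at least $K+1$ special columns.*

Indeed, it has more than $N^2$ entries in at most $N$ ordinary columns, so one of these contains it more than $N$ times. As $\Theta>N$, so does each of the $K+1$ columns chosen for it in Step 1.

Let $J$ consist of the special columns, together with the ordinary columns that contain a marked colour which is not widespread. There are at most $dN$ of the latter, so $|J|\le N^2$. The marked colours occurring outside $J$ are therefore exactly the widespread ones.

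For each widespread colour choose a column $j\notin J$ containing it, and put $v_j^{[M_j]}$ into $G$.

**Step 4: the rows of weight $\omega$.** Call a row of the table *typical* if its type is large, its entries in special columns are abundant there, and its marked entries in ordinary columns are common. The number of other rows is at most
$$dM+2d^3N+dN\ \le\ rN\ \le\ N^2/K.$$
Each row has at most $K$ marked entries. So there is a typical row:

- (a) of any given large type;
- (b) with entry $e$ in column $j$, for any special $j$ and any $e$ abundant in $j$;
- (c) with entry $e$ in some ordinary column, for any common $e$.

We convert a typical row into a row on the columns $J$, with a debt. Keep its entries in special columns. In each ordinary column of $J$, write an abundant unmarked colour over its type. Then relocate, one at a time, the marked entries that the row originally had in ordinary columns.

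A widespread entry goes into the debt. Any other is abundant in $K+1$ special columns, by $(\ast)$. In at most $K-1$ of these the row currently has a marked entry. So at least two are available, and we overwrite the unmarked entry in one of them.

The converted row has the same profile, so it satisfies (ch2). All its entries are abundant in their columns, and its debt consists of widespread colours.

By (a), every large type has a converted row. By (c), every widespread colour lies in the debt of a converted row. We claim also that, for every $j\in J$ and every $e$ abundant in $j$, some converted row has entry $e$ in column $j$.

- If $j$ is special, start from (b) and never overwrite in column $j$. This is possible because there are always two choices.
- If $j$ is ordinary and $e$ is unmarked, start from (a) and choose $e$ as the colour written in column $j$.
- If $j$ is ordinary and $e$ is marked, then $\tau(e)\ge v_j(e)>N$, so $e$ is common. Start from (c) and relocate that occurrence of $e$ to column $j$.

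Choose one converted row for each of these at most $2d+d|J|$ requirements, and give it weight $\omega$.

**Step 5: the rows of weight 1.** Take every row of the table that has small type, or that has a non-abundant entry in some column of $J$. Keep its entries in $J$, and let its debt consist of its marked entries outside $J$. There are at most $dM+d|J|\Theta^{1/4}$ such rows.

Conditions (ch1) and (ch2) hold by construction, and (ch3) was checked in Step 2. For (ch4), all debts consist of widespread colours. These are exactly the marked colours occurring in $G$, and each is in the debt of a row of weight $\omega$.

The bounds in (i) follow from $|J|\le N^2$ and $d^8\le N\le\Theta^{1/4}$.

Finally, let $j\in J$. A colour that is not abundant in $j$ keeps all its occurrences there and gains none. An abundant colour has total weight $\omega$. So column $j$ of the chart has the vector $v_j^{[M_j]}$, and (ii) follows from (9). ∎

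These charts may be too large to write down. We compress them using two published results.

- *Kőnig's theorem* [11]. The edges of a finite bipartite multigraph of maximum degree at most $h$ can be partitioned into $h$ matchings.
- *The Eisenbrand–Shmonin bound* [3]. Let $X\subseteq\mathbb Z^h$ be finite, with entries of absolute value at most $\Omega$. Every non-negative integer combination of $X$ is such a combination of at most $2h\log_2(4h\Omega)$ members of $X$.

**Lemma 5.8.** *Suppose that $u$ has a chart whose numbers of rows and columns, and finite values in $G$, are at most $\Omega\ge2$. Then $u$ has a chart, with no new demands, that has a description of length polynomial in $d^d$ and $\log\Omega$. Whether a string describes a chart for $u$ can be checked, and the demands computed, in polynomial time.*

*Proof.* The *class* $\kappa$ of a row consists of its type, its weight, its debt and the multiset $q_\kappa$ of its marked entries. There are at most $d^{2d+2}$ classes. Let $n_\kappa$ be the number of rows of class $\kappa$.

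Describe a column by the vector $z$, where $z(\kappa,e)$ counts its entries $e$ in rows of class $\kappa$. Then:

- **(z1)** $z(\kappa,\cdot)$ is supported on colours over the type of $\kappa$, and has sum $n_\kappa$.
- **(z2)** For marked $e$, the sum of $z(\kappa,e)$ over all columns is $n_\kappa q_\kappa(e)$.

Conversely, every finite multiset of vectors satisfying (z1) and (z2) comes from an array with $n_\kappa$ rows of each class. To see this, fix $\kappa$. Form a bipartite multigraph with the columns on one side and the members of $q_\kappa$, with multiplicity, on the other.

For marked $e$, give each column $z(\kappa,e)$ edges to copies of $e$. By (z2), these edges can be distributed so that every copy has degree exactly $n_\kappa$. By (z1), every column has degree at most $n_\kappa$.

Kőnig's theorem partitions the edges into $n_\kappa$ matchings, each of which must cover every member of $q_\kappa$. Use one matching to place the marked entries of each row. By (z1), the remaining cells of each column can be filled with the prescribed unmarked colours.

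A *description* lists $G$, the numbers $n_\kappa$, and the distinct vectors $z$ with their multiplicities, all in binary. Conditions (z1), (z2) and (ch1)–(ch4) can be checked directly on it, and the demands can be read off.

By the Eisenbrand–Shmonin bound with $h\le d^{2d+3}$, the sum of the column vectors is a combination of at most $2h\log_2(4h\Omega)$ of them. Using this combination preserves (z1) and (z2) and adds no demands. It also preserves the number of columns, since all the vectors have the same positive coordinate sum. ∎

*Proof of Theorem 5.1.* Put $\Omega=(d^4)^{g_m^{d+1}}$. Both $d^d$ and $\log\Omega$ are at most doubly exponential in a polynomial in the length of $\varphi$.

To *verify* a vector at level $k$, first check that it is a $k$-quasistate. If $k>0$, also guess and check a description of a chart for it, within the length bound of Lemma 5.8, and verify each demand at level $k-1$.

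The algorithm guesses a vector on $m$-types, with finite values at most $\Omega$, that is non-zero on a type containing $\varphi$. It then verifies this vector at level $m$. The recursion has depth $m$ and doubly exponential branching, so the running time is doubly exponential. By Lemma 5.6, every vector that passes verification is realisable.

Conversely, suppose that $(u,M)$ is $k$-good and $M^{g_k}\le\Omega$. Lemmas 5.7 and 5.8 show, by induction on $k$, that $u^{[M]}$ can pass verification at level $k$.

If $\varphi$ is satisfiable, take a realisable $m$-quasistate $u$ witnessing this. By (gap), starting from $d^4$, there is $M$ such that $(u,M)$ is $m$-good and $M^{g_m}\le\Omega$. So the algorithm can accept by guessing $u^{[M]}$. ∎

## 6 Logics that remain within NExpTime

Over expanding domains, the selection argument of [7, Lemma 5.1] is unaffected by graded modalities.

**Theorem 6.1.** *Over expanding domains, with binary modal subscripts, satisfiability for $\mathcal G$ is PSpace-complete if the quantifier subscripts are unary or bounded. It is NExpTime-complete if they are binary.*

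*Proof.* The lower bounds are inherited from $\mathbf K$ [13] and from [7, Theorem 4.3].

Let $n,m,K$ be as in Section 5, and let $C'$ be the largest quantifier subscript. Take an expanding tree model of depth at most $m$ in which $a_0$ satisfies $\varphi$ at the root.

At each world and for each subformula, select $C'+1$ objects satisfying it, or all of them if there are fewer. Restrict each domain to $a_0$ and the objects selected at that world or its ancestors. Truth is preserved, by induction on subformulas: quantifiers see the same counts up to $C'+1$, and a retained object is retained in every successor.

The domains now have size at most $N=1+(m+1)n(C'+1)$. Renaming objects along branches, we may assume that they are subsets of $\{1,\dots,N\}$.

If $C'$ is unary or bounded, then $N$ is polynomial. Introduce propositional letters $e_i$ for "$i$ exists" and $p_{\psi,i}$ for "$i$ satisfies $\psi$". Assert $\bigvee_i(e_i\wedge p_{\varphi,i})$. At all worlds up to depth $m$, assert $e_i\to\Box e_i$ and, conditionally on $e_i$, the truth clauses for the letters $p_{\psi,i}$.

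The modal clause is $p_{\Diamond_{\le c}\psi,i}\leftrightarrow\Diamond_{\le c}\,p_{\psi,i}$. The quantifier clause uses polynomially many auxiliary letters for running totals. This is a polynomial reduction to propositional graded $\mathbf K$, which is in PSpace with binary subscripts [19].

If $C'$ is binary, then $N$ is at most exponential. At each world, for each object and each subformula $\Diamond_{\le c}\psi$, keep $c+1$ successors at which the object satisfies $\psi$, or all of them if there are fewer. This preserves truth and leaves branching at most $NK$. The resulting model has exponential size, and can be guessed and checked. ∎

The quantifier $\exists_{\le1}$ is also essential to our lower bounds.

**Theorem 6.2.** *For formulas of $\mathcal G$ whose quantifier subscripts are all 0, satisfiability is NExpTime-complete over constant domains, and in NExpTime over decreasing domains with the product semantics.*

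*Proof.* Hardness is due to Marx [14]. The reduction (8) introduces only the subscript 0, so we consider constant domains.

Replacing every object by $\omega$ copies now preserves truth. It therefore suffices to consider quasistates $u$ with values in $\{0,\omega\}$. Given a realisable one, take a table as in Lemma 5.4 and repeat every row $\omega$ times. The vectors $v_j^\downarrow$ remain realisable and have values in $\{0,\omega\}$.

Let $J$ consist of the columns in which, for some $t$ with $u(t)=\omega$, all rows of type $t$ are marked. Then $|J|\le dK$. For each marked colour occurring outside $J$, put the vector of one such column into $G$.

Keep one row for each type present, one for each colour in each column of $J$, and one for each marked colour occurring outside $J$. Give each kept row weight $\omega$, and let its debt be its marked entries outside $J$.

This is a chart for $u$ on the columns $J$. Its size is polynomial in $d$, and its demands are realisable with values in $\{0,\omega\}$. Restricted to such charts, written out in full, the algorithm of Section 5 runs in exponential time. ∎

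Hampson asks whether adding $\exists_{\le1}$ strictly increases the complexity over decreasing domains [7, Question 6.3]. His question concerns ordinary modalities, and we do not address it. Theorems 4.1 and 6.2 show that its analogue for graded modalities has a positive answer.

## 7 Applications to many-dimensional propositional modal logics

Counting worlds up to one needs no graded syntax if the modalities are those of the logic $\mathbf{Diff}$ of 'elsewhere'. Its frames are symmetric and *weakly transitive*: $wRvRv'$ implies $w=v'$ or $wRv'$. Frames for the fusion $\mathbf{Diff}\otimes\mathbf{Diff}$ carry two such relations $R_0,R_1$, with diamonds $\Diamond_0,\Diamond_1$.

**Corollary 7.1.** *Over constant domains and frames for $\mathbf{Diff}\otimes\mathbf{Diff}$, satisfiability of one-variable formulas with ordinary modalities and the quantifiers $\exists_{\le0},\exists_{\le1}$ is N2ExpTime-hard. So is satisfiability for the product $(\mathbf{Diff}\otimes\mathbf{Diff})\times\mathbf{Diff}$.*

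*Proof.* Let $l_0$ be a fresh label, put $l_1=\neg l_0$, and read indices modulo 2. Define translations $\psi\mapsto\psi^i$ of $\mathcal G_1$ that fix atoms, commute with Booleans and quantifiers, and satisfy
$$(\Diamond_{\le0}\psi)^i=\neg\Diamond_i\chi,\qquad(\Diamond_{\le1}\psi)^i=\neg\Diamond_i(\chi\wedge\Diamond_i\chi),\qquad\text{where }\chi=l_{i+1}\wedge\psi^{i+1}.$$
The sentence $\alpha$ of Theorem 3.1 has bounded modal depth, so $l_0\wedge\alpha^0$ has polynomial size.

Suppose that $\alpha$ has a tree model. Make $l_0$ true exactly at even depths. For each $w$ of depth congruent to $i$, let $R_i$ relate any two distinct worlds among $w$ and its children. Each $R_i$ is a disjoint union of inequality relations, and the root satisfies $l_0\wedge\alpha^0$.

Conversely, unravel a model of $l_0\wedge\alpha^0$ as follows. The children of a world $w$ satisfying $l_i$ are its $R_i$-successors satisfying $l_{i+1}$, with each $R_i$-reflexive one taken twice. Since $w$ does not satisfy $l_{i+1}$, symmetry and weak transitivity show that $\Diamond_i(\chi\wedge\Diamond_i\chi)$ holds at $w$ exactly when at least two children satisfy $\chi$. By induction, the tree satisfies $\alpha$.

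For the product, let $\Diamond_v$ be the diamond of the second factor, and put $\Diamond_v^+\psi=\psi\vee\Diamond_v\psi$. Replace $\exists_{\le0}x\,\psi$ by $\neg\Diamond_v^+\psi$, and $\exists_{\le1}x\,\psi$ by $\neg\Diamond_v^+(\psi\wedge\Diamond_v\psi)$. Quantifiers are nested to bounded depth, so the size stays polynomial.

This translation is exact when the second factor has the form $(D,\ne)$. That suffices, because every rooted frame for $\mathbf{Diff}$ is a p-morphic image of such a frame. ∎

By comparison, $\mathbf{Diff}\times\mathbf{Diff}$ embeds in two-variable logic with counting [8], and so its satisfiability problem is in NExpTime [17]. The first-order problem with two $\mathbf{S5}$ modalities is also in NExpTime [1].

## 8 Discussion

In [7], the known bounds for decreasing domains with small subscripts lie between those for expanding and constant domains. With graded modalities, decreasing domains are exactly as hard as constant ones. Reversing the inclusion between domains takes $\mathcal G_1$ from PSpace to N2ExpTime.

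Over constant domains, formulas of modal depth at most 1 translate into two-variable logic with counting, with one variable for objects and one for successors. Their satisfiability problem is therefore in NExpTime. Theorem 3.1 applies from depth 3, which leaves one case.

**Question 8.1.** Is satisfiability for $\mathcal G_1$ over constant domains N2ExpTime-hard at modal depth 2?

Our reductions produce finite models whenever they produce any. Finite satisfiability over decreasing domains is therefore N2ExpTime-hard too. The proof of Corollary 3.4 does not carry over, since it needs exact multiplication of numbers for which no bound is known in advance.

**Question 8.2.** Is satisfiability for $\mathcal G$ in finite decreasing models decidable?
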